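# THE TERMINAL ARC OF CONVEX VARIATIONAL PROBLEMS WITH CONSTRAINTS ACTIVE AT THE TURNPIKE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous variational problems on long intervals with an extended-valued convex integrand. The integrand is superlinear, uniformly strictly convex in the state on bounded sets, and has a supporting price at the optimal steady state. Constraints may be active at this state, and no controllability is assumed. The terminal arc of a solution may then remember the initial state, even for a quadratic cost with linear constraints. We prove that such memory is a resonance phenomenon. Let deviations from the steady state depreciate at a rate λ. For all λ outside a set of Hausdorff dimension zero, along a set of horizons of density one, the terminal arc is asymptotically the same for all initial states in the relative interior of the set of good states. When this set has interior points, only countably many λ are excluded, all large horizons are allowed, and the terminal arc converges. Examples show that each kind of exception occurs.

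**Mathematics Subject Classification.** 49J99, 49N10.

**Keywords and phrases.** Active constraint, good function, resonance, terminal arc, turnpike property.

## 1. Introduction

This paper concerns the problem

$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x, \tag{P}$$

where $v:[0,T]\to R^n$ is absolutely continuous (a.c.), $T$ is large, and $f:R^n\times R^n\to R^1\cup\{\infty\}$ is convex. Infinite values of $f$ encode constraints on states and velocities.

According to turnpike theory, a solution of (P) stays most of the time near the minimizer $\bar x$ of $f(\cdot,0)$; see [5] and the surveys [4,12]. For strictly convex $f$, Zaslavski [13] described the rest of the solution. An approximate solution follows an overtaking optimal arc from $x$ towards $\bar x$, rests there, and leaves along a terminal arc. The terminal arc depends neither on $x$ nor on $T$, so the turnpike erases the past.

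The theorem of [13] assumes that $(\bar x,0)$ is an interior point of the domain of $f$. No constraint is then active at the turnpike, and two arcs passing near $\bar x$ can be joined by a segment. Controllability plays a similar role in later work such as [11,14].

Some results are known without these hypotheses. Li and Guglielmi [6] obtain the turnpike property in measure for linear-quadratic problems whose steady state may lie on the boundary. Esteve, Kouhkouh, Pighin and Zuazua [3] allow a steady control on the boundary, under stabilizability and detectability assumptions. Sun and Yuan [10] prove a turnpike estimate for a subset of initial states in unconstrained linear-convex problems. As far as we know, it has not been determined whether the terminal arc forgets the initial state when general convex constraints are active and controllability is absent.

We answer this question for integrands satisfying (B1)–(B3) below: superlinear growth, existence of a supporting price, and the strict convexity assumption of [13]. The price condition is dissipativity with a linear storage function (cf. [2]).

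For an individual integrand the answer can be negative. Theorem 3.5 gives a quadratic cost with linear constraints in $R^4$ whose solutions have the turnpike property, although the limiting terminal state determines the good initial state. The information crosses the turnpike at an exponentially small amplitude.

Our main results show that this requires an exact balance of growth rates. We embed $f$ in the family

$$f_\lambda(x,y)=f\big(x,\,y+\lambda(x-\bar x)\big)-\lambda\langle l,x-\bar x\rangle,\qquad \lambda\in R^1, \tag{1.1}$$

where $l$ is the price. The parameter $\lambda$ is a depreciation rate for deviations from $\bar x$. For a linear control system centered at $\bar x$, it subtracts $\lambda$ times the identity from the system matrix. The last term keeps $\bar x$ and $l$ unchanged. No constraint is relaxed: a constraint active at the turnpike remains active for every $\lambda$.

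Call a state good if a good function starts from it. Theorem 3.1 shows that, for all but countably many $\lambda$, the description of [13] holds at every interior point of the set of good states. Theorem 3.2 assumes nothing about this set. It shows that initial states in its relative interior are forgotten, for $\lambda$ outside a set of Hausdorff dimension zero and along horizons of density one. Theorem 3.3 gives two cases without exceptional rates. Theorems 3.4 and 3.6 show that the exceptions in the first two theorems cannot be removed.

Since arcs can no longer be joined, we add them. An initial arc for the rate $\lambda-s$, multiplied by $e^{-st}$, and a terminal arc for the rate $\lambda+s$, multiplied by $e^{s(t-T)}$, are both admissible for the rate $\lambda$, and their sum is almost a convex combination. The resulting loss is an increment of a monotone function of $\lambda$.

The use of monotonicity in a parameter is in the spirit of Struwe [9], and shifting a system by multiples of the identity goes back to the dichotomy spectrum of Sacker and Sell [8]. The midpoint argument of Lemma 4.2 is adapted from [13].

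## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on the interval under consideration, and int and ri for interior and relative interior. An *arc* is a locally a.c. function on a closed interval of length at least one.

Throughout, $f$ is convex and lower semicontinuous and satisfies the following assumptions.

**(B1)** $f(x,y)/(|x|+|y|)\to\infty$ as $|x|+|y|\to\infty$.

**(B2)** There are $\bar x,l\in R^n$ such that $f(\bar x,0)<\infty$ and $f(x,y)\ge f(\bar x,0)+\langle l,y\rangle$ for all $x,y$.

**(B3)** For each $M,\epsilon>0$ there is $\gamma>0$ such that
$$\tfrac12f(\xi_1)+\tfrac12f(\xi_2)-f\big(\tfrac12(\xi_1+\xi_2)\big)\ge\gamma$$
whenever $\xi_i=(x_i,y_i)\in\operatorname{dom}(f)$, $|\xi_i|\le M$ for $i=1,2$, and $|x_1-x_2|\ge\epsilon$.

**Remark 2.1.** Assumption (B3) is (A2) of [13]. It holds if $f$ is strictly convex and continuous on a closed domain. In [13], (B2) is deduced from interiority. It also follows from the Kuhn–Tucker theorem when $f$ is the restriction of a finite convex function to a polyhedron containing a point $(x,0)$. Assumption (B1) asks for more growth in $x$ than [13] does.

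After a translation and the subtraction of a constant, we have $\bar x=0$ and $f(0,0)=0$. Set

$$L(x,y)=f(x,y)-\langle l,y\rangle\ge0,\qquad D_\lambda v=(v,\,v'+\lambda v),\qquad A_\lambda(v)=\int L(D_\lambda v(t))\,dt,$$

where the integral extends over the domain of the arc $v$. We call $v$ *admissible* if $D_\lambda v\in\operatorname{dom}(f)$ almost everywhere. If the domain of $v$ has a finite right end point $T$, put

$$J_\lambda(v)=A_\lambda(v)+\langle l,v(T)\rangle .$$

For an arc on $[0,T]$ we have $\int_0^Tf_\lambda(v,v')\,dt=J_\lambda(v)-\langle l,v(0)\rangle$. Hence (P) for $f_\lambda$ is equivalent to

$$U_\lambda(T,x)=\inf\{J_\lambda(v):\ v:[0,T]\to R^n,\ v(0)=x\}.$$

An arc $v$ on $[0,T]$ is a *$\delta$-solution* if $J_\lambda(v)\le U_\lambda(T,v(0))+\delta$.

We use three auxiliary problems, where $E$ is a linear subspace of $R^n$:

$$a_\lambda(x)=\inf\{A_\lambda(v):\ v:[0,\infty)\to R^n,\ v(0)=x\}, \tag{2.1}$$

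$$b_\lambda=\inf\{J_\lambda(v):\ v:(-\infty,0]\to R^n\}, \tag{2.2}$$

$$m^E_\lambda(T)=\inf\{J_\lambda(v):\ v:[0,T]\to R^n,\ v(0)\in E\}. \tag{2.3}$$

The set of *good states* $X_\lambda=\{x:a_\lambda(x)<\infty\}$ is convex and contains $0$. Let $E_\lambda$ be its linear span.

We shall see in Section 4 that these problems have unique minimizers when their values are finite. We denote by $Y_x$ the minimizer of (2.1), by $\Lambda$ that of (2.2), and by $W_T$ that of (2.3) with $E=E_\lambda$. Their dependence on $\lambda$ is suppressed. In the terminology of [13], $Y_x$ is the overtaking optimal function starting at $x$, and $t\mapsto\Lambda(-t)$ is the function $\Lambda^{(x_*)}$.

We need Tonelli's compactness theorem in the following form.

**Proposition 2.1** ([1], Chap. 10; [13], Prop. 4.1)**.** *Fix $\lambda$. A uniformly bounded sequence of arcs $v_k$ on a compact interval, with $A_\lambda(v_k)$ bounded, has a subsequence converging uniformly to an arc $v$ such that $A_\lambda(v)\le\liminf A_\lambda(v_k)$.*

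## 3. Main results

Suppose that $\operatorname{int}X_\lambda\ne\emptyset$. We say that $f_\lambda$ has the *three-arc property* if the following holds.

**(TA)** For each compact $C\subset\operatorname{int}X_\lambda$ and each $\epsilon>0$ there are $\delta,T_0>0$ such that, for $T\ge T_0$, every $\delta$-solution $v$ with $x=v(0)\in C$ satisfies
$$|v(t)-Y_x(t)-\Lambda(t-T)|\le\epsilon\quad\text{for all }t\in[0,T],$$
and $|U_\lambda(T,x)-a_\lambda(x)-b_\lambda|\le\epsilon$.

Both $Y_x$ and $\Lambda$ tend to zero at infinity. Thus (TA) describes at once the initial arc, the turnpike, and a terminal arc independent of $x$ and $T$.

**Theorem 3.1.** *There is an at most countable set $N_0\subset R^1$ such that $f_\lambda$ has property (TA) whenever $\lambda\notin N_0$ and $\operatorname{int}X_\lambda\neq\emptyset$.*

A measurable set $\mathcal T\subset[1,\infty)$ has *density one* if $\operatorname{mes}(\mathcal T\cap[1,T])/T\to1$ as $T\to\infty$. The next theorem makes no assumption on $X_\lambda$.

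**Theorem 3.2.** *There is a set $N_1\subset R^1$ of Hausdorff dimension zero such that, for each $\lambda\notin N_1$, there is a set $\mathcal T$ of density one with the following properties.*

1. *For each compact $C\subset\operatorname{ri}X_\lambda$ and each $\epsilon>0$ there are $\delta,T_0>0$ such that, for $T\in\mathcal T$ with $T\ge T_0$, every $\delta$-solution $v$ with $x=v(0)\in C$ satisfies*
$$|v(t)-Y_x(t)-W_T(t)|\le\epsilon\quad\text{for all }t\in[0,T],$$
*and $|U_\lambda(T,x)-a_\lambda(x)-m_\lambda^{E_\lambda}(T)|\le\epsilon$.*
2. *For each $c\in(0,1)$, $\max\{|W_T(t)|:0\le t\le T-T^c\}\to0$ as $T\to\infty$ in $\mathcal T$.*

For bounded problems, goodness may be replaced by feasibility. Let $V_\lambda$ be the set of initial states of admissible arcs on $[0,\infty)$.

**Corollary 3.1.** *If $f$ is bounded on its domain, then $\operatorname{ri}V_\lambda=\operatorname{ri}X_\lambda$ for all but countably many $\lambda$. Hence Theorems 3.1 and 3.2 hold with $V_\lambda$ in place of $X_\lambda$.*

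The exceptional sets may contain $\lambda=0$. Here are two cases in which no perturbation is needed.

**Theorem 3.3.** *The integrand $f$ has property (TA) in each of the following cases:*

1. $0\in\operatorname{int}X_0$;
2. *$\operatorname{int}X_0\neq\emptyset$, and $f$ is the restriction of a strictly convex quadratic polynomial to a polyhedron.*

We turn to sharpness. The integrands in the next three theorems have the form

$$f(x,y)=|x|^2+|y|^2-2y_n\ \text{ on }K,\qquad f=\infty\ \text{ outside }K, \tag{3.1}$$

where $K$ is closed, convex and contains the origin. They satisfy (B1)–(B3) with $\bar x=0$ and $l=-2e_n$, where $e_1,\dots,e_n$ is the standard basis.

**Theorem 3.4.** *Let $\Sigma\subset(0,\infty)$ be at most countable. There is an integrand (3.1) with $n=5$ such that $\operatorname{int}X_\lambda\ne\emptyset$ exactly when $\lambda>0$, and, for $\lambda>0$, property (TA) fails exactly when $\lambda\in\Sigma$.*

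**Theorem 3.5.** *Let $n=4$, $\lambda=0$, and let $K$ be the polyhedral cone given by*
$$x\ge0,\qquad y_1=-x_1,\qquad y_2\ge2x_2,$$
$$\tfrac12x_3\le y_3\le3x_3+y_2-2x_2,\qquad \tfrac12x_4\le y_4\le x_4+\min\{x_1,x_3\}.$$
*Then $X_0=\{re_1:r\ge0\}$. For $r>0$, let $\beta_r\in(0,1)$ be the root of $5\beta^3=2r^2(1-\beta)$. For each $\epsilon>0$ there are $\delta,T_0>0$ such that, for $T\ge T_0$, every $\delta$-solution starting at $re_1$ is uniformly within $\epsilon$ of*
$$\big(re^{-t},\ r^{-1}\beta_r^2e^{2(t-T)},\ 0,\ \beta_re^{t-T}\big). \tag{3.2}$$

Since $\beta_r$ is strictly increasing in $r$, the terminal arc determines the initial state.

**Theorem 3.6.** *There are an integrand (3.1) with $n=4$ and a number $R>1$ such that $X_\lambda=\{re_1:r\geq0\}$ for $|\lambda|\le1/10$, and the optimal arcs $v_T^\pm$ on $[0,T]$ starting at $R^{\pm1}e_1$ have the following properties.*

1. *For every such $\lambda$, the set $S_\lambda=\{T:|v_T^+(T)-v^-_T(T)|\ge1/6\}$ is unbounded.*
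2. *For every such $\lambda$, $v_T^+(T)$ has no limit along any set of density one.*
3. *For $\lambda$ in a residual subset of $[-1/10,1/10]$, the intersection of $S_\lambda$ with every set of density one is unbounded.*

Thus in Theorem 3.2 some horizons must be discarded, $W_T$ cannot be replaced by translates of a fixed arc, and $N_1$ cannot be taken countable or even meager.

**Remark 3.1.** Initial states on the boundary must also be excluded. In (3.1) take $n=1$ and $K=\{|y|\le x\}$. For all $|\lambda|<1$ we have $X_\lambda=[0,\infty)$. Small positive multiples of $e^{(1-\lambda)t}$ show that $b_\lambda<0$, so $\Lambda\ne0$. But the only admissible arc starting at $0$ is zero. This example also shows that varying $\lambda$ does not restore controllability.

## 4. Auxiliary results

By (B1), for each $R,\eta>0$ there is $C_\eta$ such that

$$|x|+|y|\le\eta L(x,y+\lambda x)+C_\eta\quad\text{for all }x,y\text{ and }|\lambda|\le R. \tag{4.1}$$

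**Lemma 4.1.** *Uniformly for $|\lambda|\le R$ and over all arcs, a bound on $A_\lambda(v)$ gives a bound on $\|v\|$. Moreover, $J_\lambda$ is uniformly bounded below, and an upper bound on $J_\lambda(v)$ gives a bound on $A_\lambda(v)$.*

*Proof.* On a unit interval containing $t$ we have $|v(t)|\le\int(|v|+|v'|)$. Hence $\|v\|\le\eta A_\lambda(v)+C_\eta$. If $\eta|l|\le1/2$, then $J_\lambda(v)\ge A_\lambda(v)/2-|l|C_\eta$. □

**Lemma 4.2.** *Fix $\lambda$. For each $k$, let $u_k,v_k$ be arcs with a common domain, which may depend on $k$. If $A_\lambda(u_k)$ and $A_\lambda(v_k)$ are bounded and*
$$\tfrac12A_\lambda(u_k)+\tfrac12A_\lambda(v_k)-A_\lambda\big(\tfrac12(u_k+v_k)\big)\to0, \tag{4.2}$$
*then $\|u_k-v_k\|\to0$.*

*Proof.* Let $M>0$ bound the actions, and suppose that $|u_k(t_0)-v_k(t_0)|\ge\epsilon$. Choose $\eta$, and then $\tau\in(0,1]$, such that $2\eta M+2C_\eta\tau\le\epsilon/2$. By (4.1), $|u_k-v_k|\ge\epsilon/2$ on an interval of length $\tau$ containing $t_0$.

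On a subset of this interval of measure at least $\tau/2$ we have $L(D_\lambda u_k)+L(D_\lambda v_k)\le4M/\tau$. There $D_\lambda u_k$ and $D_\lambda v_k$ lie in a fixed bounded subset of $\operatorname{dom}(f)$. By (B3) and convexity, the expression in (4.2) is at least $\gamma\tau/2$, with $\gamma$ independent of $k$. This is possible for only finitely many $k$. □

The expression in (4.2) is unchanged if $A_\lambda$ is replaced by $J_\lambda$.

Lemma 4.1, Proposition 2.1 and a diagonal argument give minimizers in all the problems of Section 2 whose values are finite. Lemma 4.2 shows that they are unique. Applied to the tails of an arc of finite action and to the zero arc, it also shows that such an arc tends to zero at infinity.

**Lemma 4.3.** *Fix $\lambda$. Let $v_k$ be arcs on $[0,T_k]$, where $T_k\to\infty$.*

1. *If $v_k(0)\to x$, then $\liminf A_\lambda(v_k)\ge a_\lambda(x)$. If also $\limsup A_\lambda(v_k)\le a_\lambda(x)<\infty$, then $\|v_k-Y_x\|\to0$. The same holds for arcs on $[0,\infty)$.*
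2. *We have $\liminf J_\lambda(v_k)\ge b_\lambda$. If also $\limsup J_\lambda(v_k)\le b_\lambda$, then $\|v_k-\Lambda(\cdot-T_k)\|\to0$.*

*Proof.* For the lower bounds, pass to a subsequence realizing the lower limit, which we may suppose finite. By Lemma 4.1 and Proposition 2.1, a further subsequence of $v_k$, respectively of $v_k(\cdot+T_k)$, converges locally uniformly. The limit is a competitor in (2.1), respectively (2.2). Since $L\ge0$, its cost does not exceed the lower limit.

For the convergence statements, apply these lower bounds to the midpoints of $v_k$ and $Y_x$, respectively of $v_k$ and $\Lambda(\cdot-T_k)$. This gives (4.2). □

The convex function $a_\lambda$ is continuous on $\operatorname{ri}X_\lambda$. Therefore Lemma 4.3 yields

$$\|Y_{x_k}-Y_x\|\to0\quad\text{if }x_k\to x\text{ in }\operatorname{ri}X_\lambda. \tag{4.3}$$

We now vary $\lambda$. If $\varphi(t)=ce^{-st}$, with $s$ of either sign, and $0\le\varphi\le1$ on the domain of $v$, then

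$$D_{\lambda+s}(\varphi v)=\varphi D_\lambda v,\qquad L(D_{\lambda+s}(\varphi v))\le\varphi L(D_\lambda v). \tag{4.4}$$

The inequality follows from convexity and $L(0,0)=0$. Taking $\varphi=e^{-st}$ and $\varphi=e^{s(t-T)}$ with $s>0$, we find that

$$a_\lambda(x)\text{ is nonincreasing in }\lambda,\qquad m_\lambda^E(T)\text{ is nondecreasing in }\lambda. \tag{4.5}$$

In particular, the subspaces $E_\lambda$ increase with $\lambda$, so there are at most $n+1$ of them. Fix a countable set $Q$ containing a dense subset of each. Call $\lambda$ *regular* if $E_\mu=E_\lambda$ for all $\mu$ near $\lambda$, and each function $\mu\mapsto a_\mu(q)\in[0,\infty]$, $q\in Q$, is continuous at $\lambda$. By (4.5), all but countably many numbers are regular.

**Lemma 4.4.** *Let $\lambda$ be regular and $x\in\operatorname{ri}X_\lambda$. If $\mu_k\to\lambda$, $x_k\in E_\lambda$ and $x_k\to x$, then $a_{\mu_k}(x_k)\to a_\lambda(x)$.*

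*Proof.* Choose a simplex with vertices in $Q\cap X_\lambda$ which is a neighborhood of $x$ in $E_\lambda$. For large $k$, the nonnegative convex functions $a_{\mu_k}$ are uniformly bounded at its vertices, and hence on the simplex. They are therefore equi-Lipschitz near $x$ in $E_\lambda$ ([7], Thm. 10.6). Since they converge to $a_\lambda$ on $Q$, the assertion follows. □

## 5. Superposition of arcs

The following proposition is the main step in the proofs of Theorems 3.1 and 3.2.

**Proposition 5.1.** *Let $\lambda$ be regular, put $E=E_\lambda$, and write $m_\mu=m_\mu^{E}$. Suppose that $T_k\to\infty$, $0<s_k\to0$, $s_kT_k\to\infty$ and*
$$m_{\lambda+s_k}(T_k)-m_{\lambda-s_k}(T_k)\to0. \tag{5.1}$$
*Let $x_k\to x$ in $\operatorname{ri}X_\lambda$, and let $v_k$ be $\delta_k$-solutions on $[0,T_k]$ with $v_k(0)=x_k$ and $\delta_k\to0$. Then*
$$U_\lambda(T_k,x_k)-m_\lambda(T_k)\to a_\lambda(x),\qquad \|v_k-Y_{x_k}-W_{T_k}\|\to0. \tag{5.2}$$
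*Moreover, for some constant $M$,*
$$|W_{T_k}(t)|\le Me^{s_k(t-T_k)}+o(1)\quad\text{uniformly in }t\in[0,T_k]. \tag{5.3}$$

*Proof.* Put $\epsilon_k=e^{-s_kT_k}$, so that $\epsilon_k\to0$. By convexity in $t$,

$$e^{-s_kt}+e^{s_k(t-T_k)}\le1+\epsilon_k\quad\text{on }[0,T_k]. \tag{5.4}$$

By (4.5) and (5.1), both numbers $m_{\lambda\pm s_k}(T_k)$ equal $m_\lambda(T_k)+o(1)$.

*Step 1: the upper bound.* Let $w_k$ be the minimizer for $m_{\lambda+s_k}(T_k)$. This value is nonpositive, because the zero arc is a competitor. Hence Lemma 4.1 gives $\|w_k\|\le M$.

The points
$$\xi_k=x_k+\epsilon_k(x_k-w_k(0))$$
belong to $E$ and converge to $x$. By Lemma 4.4, $a_{\lambda-s_k}(\xi_k)\to a_\lambda(x)$. For large $k$, let $u_k$ be the minimizer for $a_{\lambda-s_k}(\xi_k)$. These arcs are also uniformly bounded. Set

$$p_k=e^{-s_kt}u_k,\qquad q_k=e^{s_k(t-T_k)}w_k,\qquad z_k=\frac{p_k+q_k}{1+\epsilon_k}\quad\text{on }[0,T_k].$$

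Then $z_k(0)=x_k$ and $z_k(T_k)-w_k(T_k)\to0$. By (4.4),

$$D_\lambda z_k=\frac{e^{-s_kt}}{1+\epsilon_k}D_{\lambda-s_k}u_k+\frac{e^{s_k(t-T_k)}}{1+\epsilon_k}D_{\lambda+s_k}w_k .$$

By (5.4), the sum of the two coefficients is at most one. Since $L$ is convex, nonnegative and zero at the origin,
$$A_\lambda(z_k)\le A_{\lambda-s_k}(u_k)+A_{\lambda+s_k}(w_k).$$
Consequently

$$U_\lambda(T_k,x_k)\le J_\lambda(z_k)\le a_\lambda(x)+m_\lambda(T_k)+o(1). \tag{5.5}$$

*Step 2: the lower bound.* By (5.5) and Lemma 4.1, the actions $A_\lambda(v_k)$ are bounded. Fix $s>0$. Once $s_k\le s$, relations (4.4) and (5.4) give

$$A_{\lambda+s}(e^{-st}v_k)+A_{\lambda-s_k}(e^{s_k(t-T_k)}v_k)\le(1+\epsilon_k)A_\lambda(v_k).$$

The arc $e^{s_k(t-T_k)}v_k$ starts in $E$ and ends at $v_k(T_k)$. Adding $\langle l,v_k(T_k)\rangle$ to both sides, we obtain

$$J_\lambda(v_k)\ge A_{\lambda+s}(e^{-st}v_k)+m_{\lambda-s_k}(T_k)-o(1).$$

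Lemma 4.3, applied at the rate $\lambda+s$, now shows that
$$\liminf\,[J_\lambda(v_k)-m_\lambda(T_k)]\ge a_{\lambda+s}(x).$$
Let $s\to0$ and use Lemma 4.4. Together with (5.5), this proves the first assertion of (5.2). It also shows that $J_\lambda(z_k)-U_\lambda(T_k,x_k)\to0$.

*Step 3: the arcs.* The midpoint of $v_k$ and $z_k$ starts at $x_k$, so its cost is at least $U_\lambda(T_k,x_k)$. Lemma 4.2 gives $\|v_k-z_k\|\to0$.

Next, $q_k(0)\in E$, and (4.4) gives
$$J_\lambda(q_k)\le m_{\lambda+s_k}(T_k)=m_\lambda(T_k)+o(1).$$
The same midpoint argument yields $\|q_k-W_{T_k}\|\to0$, which implies (5.3).

Finally, $p_k(0)\to x$ and $A_\lambda(p_k)\le a_\lambda(x)+o(1)$. By Lemma 4.3 and (4.3), $\|p_k-Y_{x_k}\|\to0$. Since $\|z_k-p_k-q_k\|\to0$, the second assertion of (5.2) follows. □

## 6. Proofs of Theorems 3.1 and 3.2 and of Corollary 3.1

*Proof of Theorem 3.1.* Write $m_\mu=m_\mu^{R^n}$. Restricting the minimizer of (2.2) to $[-T,0]$ gives $m_\mu(T)\le b_\mu$. By Lemma 4.3, $m_\mu(T)\to b_\mu$ for every $\mu$. Thus $b_\mu$ is a finite nondecreasing function of $\mu$. Let $N_0$ consist of its discontinuities and of the numbers which are not regular.

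Let $\lambda\notin N_0$ and $\operatorname{int}X_\lambda\ne\emptyset$. Then $E_\lambda=R^n$, and Lemma 4.3 gives $\|W_T-\Lambda(\cdot-T)\|\to0$. For any $T_k\to\infty$ put $s_k=T_k^{-1/2}$. For every $s>0$,

$$\limsup_{k\to\infty}\,[m_{\lambda+s_k}(T_k)-m_{\lambda-s_k}(T_k)]\le b_{\lambda+s}-b_{\lambda-s}.$$

Letting $s\to0$ proves (5.1).

If (TA) failed for some $C$ and $\epsilon$, there would be $T_k\to\infty$ and $k^{-1}$-solutions violating it. After passing to a subsequence, their initial states would converge in $C$. This contradicts (5.2). □

*Proof of Theorem 3.2.* Fix a natural number $R$ and one of the finitely many subspaces $E$ in the family $\{E_\lambda\}$. Write $m_\lambda=m_\lambda^E$. By Lemma 4.1, there is $M$ such that
$$-M\le m_\lambda(T)\le0\quad\text{for }|\lambda|\le R+1,\ T\ge1.$$

The function $T\mapsto m_\lambda(T)$ is measurable. Indeed, truncating a minimizer shows that, with each of its points $T>1$, the set $\{m_\lambda<c\}$ contains an interval $(T-\eta,T]$. It is therefore the union of an open set and a countable set.

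For $j\ge1$ put
$$s_j=e^{-\sqrt j},\qquad F_j(\lambda)=2^{-j}\int_{2^j}^{2^{j+1}}m_\lambda(T)\,dT,$$
$$B_j=\{\lambda\in[-R,R]:\ F_j(\lambda+s_j)-F_j(\lambda-s_j)>1/j\}.$$

The function $F_j$ is nondecreasing, and its increment on $[-R-1,R+1]$ is at most $M$. Hence a $2s_j$-separated subset of $B_j$ has at most $Mj$ points. So $B_j$ is covered by at most $Mj$ intervals of length $4s_j$. Since $\sum_j js_j^d<\infty$ for every $d>0$, the set of points belonging to infinitely many $B_j$ has Hausdorff dimension zero.

Let $N_1$ be the union of these sets over all $R$ and $E$, together with the numbers which are not regular. It has dimension zero.

Let $\lambda\notin N_1$, and take $E=E_\lambda$ and $R\ge|\lambda|$. Define

$$\mathcal T=\bigcup_{j\ge1}\big\{T\in[2^j,2^{j+1}):\ m_{\lambda+s_j}(T)-m_{\lambda-s_j}(T)\le j^{-1/2}\big\}.$$

For large $j$ we have $\lambda\notin B_j$. By Chebyshev's inequality, $\mathcal T$ then omits at most a fraction $j^{-1/2}$ of $[2^j,2^{j+1})$. Thus $\mathcal T$ has density one.

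Every sequence $T_k\to\infty$ in $\mathcal T$ satisfies the hypotheses of Proposition 5.1, with the rate $s_j$ of the dyadic interval containing $T_k$. Assertion 1 follows by contradiction, as in the preceding proof. Assertion 2 follows from (5.3), because $s_j2^{cj}\to\infty$ for every $c>0$. □

*Proof of Corollary 3.1.* By (B1), the domain of $f$ is bounded, so $L$ is bounded on it. Hence (4.4) gives
$$X_\lambda\subset V_\lambda\subset X_{\lambda+s}\quad\text{for every }s>0.$$

Let $\lambda$ be regular and different from all the numbers $\lambda_q=\inf\{\mu:q\in X_\mu\}$, $q\in Q$. Then the convex set $V_\lambda$ has affine hull $E_\lambda$, so $Q\cap V_\lambda$ is dense in it. If $q\in Q\cap V_\lambda$, then $\lambda_q\le\lambda$. Hence $\lambda_q<\lambda$ and $q\in X_\lambda$. The convex sets $V_\lambda$ and $X_\lambda$ thus have the same closure, and therefore the same relative interior. □

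## 7. Proofs of Theorems 3.3 and 3.4

**Lemma 7.1.** *Let $\operatorname{int}X_\lambda\ne\emptyset$. The functions $U_\lambda(T,\cdot)$, $T\ge1$, are equi-Lipschitz on compact subsets of $\operatorname{int}X_\lambda$. Property (TA) holds provided that*
$$\limsup_{T\to\infty}U_\lambda(T,x)\le a_\lambda(x)+b_\lambda\quad\text{for all }x\in\operatorname{int}X_\lambda. \tag{7.1}$$

*Proof.* These functions are convex and uniformly bounded below. They are bounded above by $a_\lambda(x)+|l|\,\|Y_x\|$, which is locally bounded in $\operatorname{int}X_\lambda$. The first assertion follows from [7], Theorem 10.6.

Let $v_k$ be $\delta_k$-solutions with $\delta_k\to0$, $T_k\to\infty$ and $v_k(0)\to x\in\operatorname{int}X_\lambda$. By (7.1) and the first assertion,
$$\limsup J_\lambda(v_k)\le a_\lambda(x)+b_\lambda.$$

Apply the first part of Lemma 4.3 to $v_k$ on $[0,T_k/2]$, and the second part on $[T_k/2,T_k]$. The two lower bounds force the corresponding costs to converge to $a_\lambda(x)$ and $b_\lambda$. Hence $v_k-Y_x\to0$ uniformly on the first half, and $v_k-\Lambda(\cdot-T_k)\to0$ uniformly on the second. Each of the two profiles tends uniformly to zero on the other half. In view of (4.3), this proves (TA). □

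*Proof of Theorem 3.3.* We omit the index $\lambda=0$ and verify (7.1). Fix $x\in\operatorname{int}X$ and $\epsilon\in(0,1)$.

In the first case, set
$$\xi_T=\epsilon^{-1}[Y_x(T/2)-(1-\epsilon)\Lambda(-T/2)].$$
Then $\xi_T\to0$, and so $a(\xi_T)\to0$. Follow $Y_x$ on $[0,T/2]$, and follow
$$(1-\epsilon)\Lambda(t-T)+\epsilon Y_{\xi_T}(t-T/2)$$
afterwards. By convexity and (4.3), the cost is at most $a(x)+(1-\epsilon)b+o(1)$. Let $\epsilon\to0$.

In the second case, write $K=\operatorname{dom}(f)$ as the intersection of a convex cone and a polyhedron containing a ball of radius $\rho>0$ about the origin. Then

$$(1-\epsilon)(\xi+\eta)\in K\quad\text{if }\xi,\eta\in K\text{ and }|\eta|\le\epsilon\rho. \tag{7.2}$$

On $K$, the function $L$ is the sum of a linear form and a positive definite quadratic form. The linear form is nonnegative on $K$, because $L\ge0$ and $K$ is convex and contains the origin.

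For $h>0$ put
$$u(t)=\frac1h\int_t^{t+h}Y_x(\tau)\,d\tau\quad(t\ge0),\qquad w(t)=\frac1h\int_{t-h}^t\Lambda(\tau)\,d\tau\quad(t\le0).$$
Jensen's inequality gives $A(u)\le A(Y_x)$ and $A(w)\le A(\Lambda)$. The functions $Du$ and $Dw$ take values in $K$, are square integrable, and tend to zero at infinity.

By (7.2), the arc $z_T=(1-\epsilon)(u+w(\cdot-T))$ is admissible for large $T$. For some constant $M$,
$$L(Dz_T(t))\le L(Du(t))+L(Dw(t-T))+M|Du(t)|\,|Dw(t-T)|.$$
The integral of the last term tends to zero, by the Cauchy–Schwarz inequality on each half of $[0,T]$. Therefore
$$\limsup_{T\to\infty} J(z_T)\le a(x)+A(\Lambda)+(1-\epsilon)\langle l,w(0)\rangle,\qquad z_T(0)\to(1-\epsilon)u(0).$$

As $h\to0$, we have $u(0)\to x$ and $w(0)\to\Lambda(0)$. Letting $h,\epsilon\to0$ and using the equi-Lipschitz property, we obtain (7.1). □

*Proof of Theorem 3.4.* Enumerate $\Sigma=\{\lambda_1,\lambda_2,\dots\}$ without repetitions. Write $x=(\xi,r,x_5)$ with $\xi\in R^3$, and let
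$$Z=\{\xi:\ \xi_3\ge(\xi_1^2+\xi_2^2)^{1/2}\}.$$
Using disjoint circular segments of the unit disc, choose linear forms $\ell_0,\ell_1,\dots$ such that the sets $Z_k=\{\xi\in Z:\ell_k(\xi)>0\}$ are nonempty and pairwise disjoint.

For $k\ge1$ and $r>0$ put
$$g_k(\xi,r)=\max\{\ell_k(\xi),0\}^{1+\lambda_k}\,r^{-\lambda_k}.$$
For $r=0$, put $g_k=0$ if $\ell_k(\xi)\le0$ and $g_k=\infty$ otherwise. These are closed perspectives of convex functions. Hence $g=\sup_{k\ge1}g_k$ is convex and lower semicontinuous; we take $g=0$ if $\Sigma$ is empty. Define $K$ by

$$\xi\in Z,\quad r\ge0,\quad y_1=y_2=y_3=0,\quad y_4=-r,\quad x_5+g(\xi,r)\le1 .$$

Along an admissible arc, $\xi(t)=e^{-\lambda t}\xi(0)$ and $r(t)=e^{-(1+\lambda)t}r(0)$. Consequently

$$g(\xi(t),r(t))=e^{(\lambda_k-\lambda)t}g(\xi(0),r(0))\quad\text{if }\xi(0)\in Z_k,\ k\ge1, \tag{7.3}$$

and $g$ vanishes along the arc otherwise.

If $\lambda\le0$, good states have $\xi=0$. If $\lambda>0$, all states with $\xi\in\operatorname{int}Z_0$, $r>0$ and $x_5<0$ are good, as the choice $v_5(t)=x_5e^{-t}$ shows. This proves the assertion about $\operatorname{int}X_\lambda$.

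Let $\lambda>0$. Since $\Lambda$ is bounded, its first four coordinates vanish. Small positive multiples of $e^te_5$ show that $b_\lambda<0$. Thus $c=\Lambda_5(0)$ belongs to $(0,1]$.

Suppose that $\lambda=\lambda_k$. The conditions
$$\xi\in\operatorname{int}Z_k,\qquad r>0,\qquad x_5<0,\qquad 1-c/2<g(\xi,r)<1$$
define a nonempty open set of good states. By (7.3), every admissible arc starting there has $v_5(T)<c/2$. Hence (TA) fails.

Suppose that $\lambda\notin\Sigma$ and $x\in X_\lambda$. The function $g$ is bounded along $Y_x$, so by (7.3) it tends to zero. Fix $\epsilon\in(0,1)$. Replace the fifth coordinate of $Y_x$ by $(1-\epsilon)\Lambda_5(t-T)$ on $[T/2,T]$, and interpolate this coordinate affinely on $[T/2-1,T/2]$.

For large $T$ the resulting arc is admissible, because $\Lambda_5\le1$ and eventually $g\le\epsilon$. Its cost is at most $a_\lambda(x)+(1-\epsilon)b_\lambda+o(1)$. Letting $\epsilon\to0$ gives (7.1), and (TA) follows. □

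## 8. Proofs of Theorems 3.5 and 3.6

Both examples come from one construction. Let $d\in\{1,2\}$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\psi(0)=0$. Define $K$ by

$$x\ge0,\qquad y_1=-dx_1,\qquad y_2\ge2x_2,$$
$$\tfrac12x_3\le y_3\le3x_3+y_2-2x_2,\qquad \tfrac12x_4\le y_4\le x_4+\min\{\psi(x_1),x_3\}.$$

Let $|\lambda|\le1/10$. The last three coordinates of an admissible arc are nonnegative and nondecreasing, while the first decays exponentially. Hence $X_\lambda=\{re_1:r\ge0\}$.

Fix $r>0$. An admissible arc starting at $re_1$ has $v_1(t)=re^{-(d+\lambda)t}$. Put

$$G(\tau)=e^{(1-\lambda)(T/2-\tau)}\,\psi\big(re^{-(d+\lambda)(T/2+\tau)}\big),\qquad\tau\in R^1.$$

**Lemma 8.1.**

1. *If $v$ is admissible on $[0,T]$, $v(0)=re_1$, $\alpha=v_2(T)$ and $\beta=v_4(T)$, then*
$$\beta\le\int_{-\infty}^\infty\min\{G(\tau),\alpha e^{2\tau}\}\,d\tau. \tag{8.1}$$
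2. *Let $\alpha,h,N>0$, $T\ge\max\{1,2(N+h)\}$ and*
$$0\le\beta\le\int_{-N}^N\min\{G(\tau),\alpha e^{2\tau-h}\}\,d\tau. \tag{8.2}$$
*Then some admissible arc starting at $re_1$ differs from*
$$\big(re^{-(d+\lambda)t},\ \alpha e^{(2-\lambda)(t-T)},\ 0,\ \beta e^{(1-\lambda)(t-T)}\big) \tag{8.3}$$
*by $O(e^{-T/4})$ in $W^{1,\infty}(0,T)$. The constant depends only on $\alpha,h,N$.*

*Proof.* Put $u_i=e^{\lambda(t-T)}v_i$ for $i=2,3,4$, and let $c=u_2'-2u_2$. The constraints become $u_i\ge0$, $c\ge0$ and
$$\tfrac12u_3\le u_3'\le3u_3+c,\qquad \tfrac12u_4\le u_4'\le u_4+\min\{e^{\lambda(t-T)}\psi(v_1),u_3\}.$$

Since $\alpha=\int_0^Te^{2(T-s)}c(s)\,ds$, we have
$$u_3(t)\le\int_0^te^{3(t-s)}c(s)\,ds\le\alpha e^{3t-2T}.$$
Multiply the upper inequality for $u_4'$ by $e^{T-t}$, integrate, and substitute $t=T/2+\tau$. This gives (8.1).

For the second assertion, let $\chi(t)=\min\{t/h,1\}$ and take
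$$u_2=\alpha e^{2(t-T)}\chi\ \text{ on }[0,T],\qquad u_3=\alpha e^{3t-2T-h}\chi\ \text{ on }[0,T/2+N].$$
Continue $u_3$ by the equation $u_3'=u_3/2$. On $[0,h]$ we have $u_3'-3u_3=e^{t-h}c\le c$, so the constraints on $u_2$ and $u_3$ hold.

Define $u_4$ by $u_4(0)=0$ and
$$u_4'=u_4+\theta\,\mathbf 1_{\{|t-T/2|\le N\}}\min\{e^{\lambda(t-T)}\psi(v_1),u_3\}.$$
By (8.2), some $\theta\in[0,1]$ gives $u_4(T)=\beta$.

For $t\le T/2+N$, the functions $u_i$, $\alpha e^{2(t-T)}$, $\beta e^{t-T}$ and their derivatives are $O(e^{-T/2})$. For larger $t$ we have $u_2=\alpha e^{2(t-T)}$ and $u_4=\beta e^{t-T}$, while $u_3$ and $u_3'$ are $O(e^{-T/4}e^{(t-T)/2})$. Multiplication by $e^{\lambda(T-t)}$ gives the assertion. □

*Proof of Theorem 3.5.* Here $d=1$, $\lambda=0$ and $\psi$ is the identity, so $G(\tau)=re^{-2\tau}$. The integral in (8.1) equals $\sqrt{r\alpha}$. Thus every admissible arc from $re_1$ satisfies $\beta^2\le r\alpha$. Moreover,
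$$v_2^2+(v_2')^2-\tfrac52v_2v_2'=(v_2'-2v_2)(v_2'-\tfrac12v_2)\ge0,\qquad v_4^2+(v_4')^2\ge2v_4v_4'.$$
Integration gives

$$J_0(v)\ge r^2(1-e^{-2T})+\tfrac54\alpha^2+\beta^2-2\beta\ge r^2(1-e^{-2T})+\Phi(\beta),$$

where $\Phi(\beta)=5\beta^4/(4r^2)+\beta^2-2\beta$. The minimum of $\Phi$ is attained at $\beta_r$.

Conversely, take $\alpha=\beta_r^2/r$ and $0<\beta<\beta_r$. Condition (8.2) holds for small $h$ and large $N$, independently of $T$. The costs of the arcs provided by Lemma 8.1 tend to $r^2+\frac54\alpha^2+\beta^2-2\beta$.

Letting $\beta$ increase to $\beta_r$ sufficiently slowly as $T\to\infty$, we obtain admissible arcs whose costs tend to $r^2+\Phi(\beta_r)$ and whose uniform distance from (3.2) tends to zero. By the lower bound, they are $o(1)$-solutions. Lemma 4.2 shows that the uniform distance between them and any other $o(1)$-solutions from $re_1$ tends to zero. □

*Proof of Theorem 3.6.* Let $\{p_k\}$ be a dense sequence in $[1/3,2/3]$. Choose $\omega_k\to\infty$ and a smooth function $P:R^1\to[1/3,2/3]$, constant on $(-\infty,0]$, such that
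$$|P'|,|P''|\le1/12,\qquad P(\log\omega)=p_k\ \text{ for }\omega\in[\omega_k,2\omega_k].$$
This is possible if $\omega_k$ grows sufficiently fast.

Put $H(\omega)=\omega P(\log\omega)$ for $\omega\ge1$, and $H(\omega)=\omega P(0)$ for $\omega\le1$. Then $1/4\le H'\le3/4$ and $|H''|\le1/6$. Take $d=2$ and
$$\psi(z)=e^{-H(-\log z)}\quad(z>0),\qquad\psi(0)=0.$$
This function is continuous and increasing. It is concave because
$$z^2\psi''/\psi=(H')^2-H'-H''\le-\tfrac3{16}+\tfrac16<0.$$
The bounds on $H'$ also give

$$\psi(Rz)\ge R^{1/4}\psi(z)\quad(R\ge1),\qquad -3\le(\log G)'\le-1. \tag{8.4}$$

We claim that there are $\kappa_0,\kappa_1,T_0>0$, independent of $r$ and of $\lambda\in[-1/10,1/10]$, such that for $T\ge T_0$ the optimal arc from $re_1$ satisfies

$$v_4(T)\le\tfrac16\ \text{ if }G(0)\le\kappa_0,\qquad v_4(T)\ge\tfrac13\ \text{ if }G(0)\ge\kappa_1. \tag{8.5}$$

The first coordinate is prescribed, so the optimal arc minimizes
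$$B(v)=\sum_{i=2}^4\int_0^T\big[v_i^2+(v_i'+\lambda v_i)^2\big]dt-2v_4(T).$$
Comparison with $v_2=v_3=v_4=0$ gives $B(v)\le0$. For $T\ge1$, each $v_i(T)^2$ is at most an absolute constant times the corresponding integral. Hence $\alpha=v_2(T)$ is bounded by an absolute constant. By (8.4),
$$G(\tau)\le G(0)\max\{e^{-\tau},e^{-3\tau}\}.$$
The first part of (8.5) now follows from (8.1) by dominated convergence.

For the second part, take $\alpha=1/10$ and $\beta=h=1$. Choose $N$ with $\int_{-N}^N\alpha e^{2\tau-1}d\tau\ge1$, and set $\kappa_1=e^{5N}$. If $G(0)\ge\kappa_1$, then $G\ge e^{2N}$ on $[-N,N]$, so (8.2) holds. By Lemma 8.1, the optimal arc satisfies
$$-2v_4(T)\le B(v)\le\frac{5\alpha^2}{2(2-\lambda)}+\frac1{1-\lambda}-2+o(1)\le-\frac23$$
for large $T$, uniformly in $r$ and $\lambda$. This proves (8.5).

Choose $R>1$ such that $R^{1/4}e^{-2}\ge\kappa_1$ and $R^{-1/4}e^2\le\kappa_0$. For $r=1$ we have $\log G(0)=\Theta(T)$, where

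$$\Theta(T)=\omega\,\big[p(\lambda)-P(\log\omega)\big],\qquad \omega=\frac{(2+\lambda)T}2,\qquad p(\lambda)=\frac{1-\lambda}{2+\lambda}\in\Big(\frac13,\frac23\Big).$$

By (8.4) and (8.5),

$$T\in S_\lambda\quad\text{whenever }T\ge T_0\text{ and }|\Theta(T)|\le2. \tag{8.6}$$

Let $I_k$ be the interval of horizons for which $\omega\in[\omega_k,2\omega_k]$. Every set of density one meets $I_k$ for all large $k$.

Since $\{p_k\}$ is dense, $\Theta$ tends uniformly to $+\infty$ along one subsequence of these intervals and to $-\infty$ along another. Thus $\Theta$ has arbitrarily large zeros, and (8.6) proves assertion 1.

For $r=R$, the difference $\log G(0)-\Theta(T)$ lies in $[0,\log R]$. By (8.5), the fourth coordinate of $v_T^+(T)$ is eventually at least $1/3$ on the first subsequence of intervals, and at most $1/6$ on the second. This proves assertion 2.

Finally, consider those $\lambda$ for which $|p(\lambda)-p_k|<1/\omega_k$ for infinitely many $k$. They form a countable intersection of open dense subsets of $[-1/10,1/10]$. For such $\lambda$ and $k$ we have $|\Theta|\le2$ on $I_k$. By (8.6), $S_\lambda$ contains infinitely many of the intervals $I_k$. This proves assertion 3. □

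## References

[1] L. Cesari, *Optimization – theory and applications*. Springer-Verlag, New York (1983).

[2] T. Damm, L. Grüne, M. Stieler and K. Worthmann, An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.* **52** (2014) 1935–1957.

[3] C. Esteve, H. Kouhkouh, D. Pighin and E. Zuazua, The turnpike property and the long-time behavior of the Hamilton–Jacobi–Bellman equation for finite-dimensional LQ control problems. arXiv:2006.10430.

[4] T. Faulwasser and L. Grüne, Turnpike properties in optimal control: an overview of discrete-time and continuous-time results. arXiv:2011.13670.

[5] D. Gale, On optimal development in a multi-sector economy. *Rev. Econ. Studies* **34** (1967) 1–18.

[6] Z. Li and R. Guglielmi, Strict dissipativity and turnpike for LQ optimal control problems with possibly boundary reference. arXiv:2308.14609.

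[7] R.T. Rockafellar, *Convex analysis*. Princeton University Press, Princeton (1970).

[8] R.J. Sacker and G.R. Sell, A spectral theory for linear differential systems. *J. Differential Equations* **27** (1978) 320–358.

[9] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.* **160** (1988) 19–64.

[10] J. Sun and L. Yuan, Partial exponential turnpike phenomenon in linear-convex optimal control. arXiv:2602.07476.

[11] E. Trélat and E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* **258** (2015) 81–114.

[12] E. Trélat and E. Zuazua, Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

[13] A.J. Zaslavski, Structure of approximate solutions of variational problems with extended-valued convex integrands. *ESAIM: COCV* **15** (2009) 872–894.

[14] A.J. Zaslavski, *Turnpike theory of continuous-time linear optimal control problems*. Springer, Cham (2015).
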